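\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\IC{\mathcal{I}}
\def\JC{\mathcal{J}}
\def\Real{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\wt{\widetilde}
\def\Err{\mathrm{Err}}
\def\im{\mathrm{im}}
\def\rep{\mathrm{rep}}

\title{Limits of Robust Column Selection\\ for Separable Matrices with Signed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a separable matrix, every column is a combination of $r$ particular columns,
with nonnegative weights that sum to at most one.
In Mizutani's analysis of the preconditioned successive projection algorithm,
the noise can be absorbed into the weights, which become signed and have $1$-norm at most $1.004$.
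This paper studies what can be done in polynomial time
when the $1$-norm is bounded by a larger constant $\lambda$.
For any matrix of rank $r$, the minimum volume enclosing ellipsoid
yields $O(r)$ columns with weights of $1$-norm $O(\sqrt r)$.
We show that the exponent $1/2$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
even when $r$ columns with weights of constant $1$-norm are known to exist.
A loss polynomial in $r$ already occurs for every $\lambda>5$.
If $tr$ columns may be selected, the best attainable bound is
$r^{\Theta(\log\lambda/\log t)}$ for $\lambda\ge9$ and for $t$ from polylogarithmic to almost polynomial,
unless NP has randomized quasi-polynomial algorithms.
The same law governs the amplification of noise when the dimension exceeds $r$.
\end{abstract}

\section{Introduction}

For a real number $\lambda\ge1$, we call a $d$-by-$m$ matrix $A$ {\it $(r,\lambda)$-separable} if
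\begin{equation}\label{Eq: separable}
 A=F(I,K)\Pi \quad\mbox{with}\quad F\in\Real^{d\times r}
 \quad\mbox{and}\quad \|k_i\|_1\le\lambda \ \mbox{ for every column $k_i$ of $K$},
\end{equation}
where $\Pi$ is a permutation matrix.
The case $\lambda=1$ with nonnegative factors is the input of the
separable nonnegative matrix factorization (NMF) problem \cite{AGKM}.
The successive projection algorithm (SPA) solves that problem and tolerates some noise \cite{GV14}.
It tolerates more after preconditioning by the minimum volume enclosing ellipsoid (MVEE)
of the columns \cite{GV15}; see \cite{BG} for the tightness of the error bounds.

Mizutani \cite{Miz} extended the analysis of the preconditioned SPA from $d=r$ to general $d$.
His proof writes the SVD reduction of the noisy matrix $A+N$ in the form $P=(G,GK+S)\Pi$,
in which the $r$-by-$r$ basis matrix $G$ is free of noise.
Thus $P=G(I,K+G^{-1}S)\Pi$.
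Under his hypothesis $\|N\|_2\le\sigma_{\min}(F)/(1225\sqrt r)$,
Lemma 6(b) of \cite{Miz} gives
\[
 \|k_i+G^{-1}s_i\|_1\le 1+\frac{4\sqrt r}{1225\sqrt r-2}<1.004 .
\]
So the reduced matrix is exactly $(r,1.004)$-separable,
and the factor $\sqrt r$ in the hypothesis is what keeps $\lambda$ close to one.
This leads us to ask how much of the tractability of separable NMF survives
when $\lambda$ is, say, $10$.

For such $\lambda$ the basis matrix need not be unique,
and we judge a set of columns by how stably it represents the others.
For an index set $\JC$, let
\[
 \Lambda(A,\JC)=\max_{i=1,\ldots,m}\ \min\{\|h\|_1 : A(\JC)h=a_i\},
\]
where $A(\JC)$ consists of the columns indexed by $\JC$, and the minimum of the empty set is $\infty$.
\begin{quote}
 {\bf (Signed Separable Problem)} \
 Given an $(r,\lambda)$-separable matrix $A$ and an integer $t\ge1$,
 find an index set $\JC$ with at most $tr$ elements
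 for which $\Lambda(A,\JC)$ is as small as possible.
\end{quote}
By (\ref{Eq: separable}), the value $\lambda$ can be reached with only $r$ columns.

The number $\Lambda$ measures robustness to noise.
If every column is perturbed by at most $\epsilon$,
then the selected columns still reproduce all the others to within $(1+\Lambda)\epsilon$.
It also appears outside NMF.
By linear programming duality, it is the largest ratio
$\|A^\top u\|_\infty/\|A(\JC)^\top u\|_\infty$.
Hence it is the Lebesgue constant of the interpolation nodes $\JC$ when $|\JC|=\mathrm{rank}(A)$,
and the discretization constant of the uniform norm in general \cite{KPUU}.
It is the quality of an $\ell_1$-volumetric spanner \cite{BMV},
and it characterizes the query complexity of estimating a misspecified linear model \cite{LSW}.

The MVEE gives $\Lambda=O(\sqrt r)$ with $O(r)$ columns and makes no use of separability.
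One might expect a much better bound for separable inputs, perhaps one depending on $\lambda$ alone.
Our main result, Theorem \ref{Theo: main}, rules this out under a standard complexity assumption,
and quantifies how far a larger $t$ can help.
Theorem \ref{Theo: algorithm} provides an algorithm that matches it over a wide range of $t$.

Section \ref{Sec: results} reviews the known bounds, describes the algorithm, and states the results.
Section \ref{Sec: analysis} contains the proofs.

\subsection{Notation and Terminology}

The $i$th column of a matrix $A$ is $a_i$, and $e_i$ is a unit vector.
We write $(A;B)$ for $A$ stacked on top of $B$,
and $\|A\|_1$ for the largest $1$-norm of a column of $A$.
For a vector $z$ and a set $S$ of coordinates, we put $\|z\|_S=\sum_{j\in S}|z_j|$.
For a noisy matrix $\wt A$, the {\it fitting error} of $\JC$ is
\[
 \Err(\wt A,\JC)=\max_{i=1,\ldots,m}\ \min_h\|\wt a_i-\wt A(\JC)h\|_1 ,
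\]
with no restriction on $h$.
Both $\Lambda$ and $\Err$ can be evaluated by linear programming.
Logarithms are to base $2$.
Algorithms may be randomized and are required to succeed with probability at least $2/3$.
BPP and BPQP are the classes of problems that such algorithms decide
in polynomial and quasi-polynomial time.

\subsection{A Tool from Complexity Theory}

A {\it label cover instance} consists of a bipartite multigraph with sides $U$ and $V$,
regular on each side, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$.
A labeling $f:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$.
The {\it value} of the instance is the largest fraction of edges satisfied by one labeling.
We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{prop}[\cite{ALMSS, Raz, Fei}]\label{Prop: label cover}
 There is an absolute constant $c_0$ with the following property.
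 Given $\delta\in(0,1/2]$ and a 3SAT formula $\varphi$,
 one can construct in time $|\varphi|^{O(\log(1/\delta))}$
 a label cover instance with $|\Sigma|\le\delta^{-c_0}$
 whose value is $1$ if $\varphi$ is satisfiable, and at most $\delta$ otherwise.
\end{prop}

\section{Column Selection for the Signed Separable Problem}\label{Sec: results}

We first recall the two situations in which good columns are easy to find.
We then describe an algorithm that benefits from a large $t$.
The last subsection states our results and compares them with earlier ones.

\subsection{Review of the Ellipsoid Bound and of the Case $\lambda\approx1$}

Let $A$ have rank $r$.
By John's theorem, the MVEE of the points $\pm a_i$, shrunk by the factor $\sqrt r$,
lies in the convex hull of its contact points.
These points therefore have $\Lambda\le\sqrt r$.
Their number can be reduced to $O(r)$ at the cost of a constant factor \cite{HK, BMV, KPUU}.
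We quote the following version.

\begin{theo}[Theorem 3.6 of \cite{BMV}]\label{Theo: ellipsoid}
 For any matrix $A$ of rank at most $r$, one can find in polynomial time
 a set $\JC$ with $|\JC|\le3r$ such that every column is $A(\JC)h$ for some $h$ with $\|h\|_2\le1$.
 In particular, $\Lambda(A,\JC)\le\sqrt{3r}$.
\end{theo}

When $\lambda$ is close to one, the dependence on $r$ disappears.
This follows from the ``robust loner'' test of Arora et al.\ \cite{AGKM},
carried out in a norm defined by the data.

\begin{prop}\label{Prop: easy}
 If $A$ is $(r,1.1)$-separable and has rank $r$, then one can find in polynomial time
 a set $\JC$ with $|\JC|=r$ and $\Lambda(A,\JC)<2$.
\end{prop}

\subsection{Selection by Linear Programming and Sampling}

Let $\wt A=A+N$ be a noisy $(r,\lambda)$-separable matrix of any dimension $d$.
Consider the linear program in $Z=(z_{ji})\in\Real^{m\times m}$ and $x\in\Real^m$,
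\[
 \begin{array}{lll}
 \mathsf{Q}(\wt A): & \mbox{minimize} & \|\wt A-\wt AZ\|_1,\\
 & \mbox{subject to} & \|Z\|_1\le\lambda,\quad x_1+\cdots+x_m\le r,\\
 & & |z_{ji}|\le\lambda x_j \ \mbox{ for all } i,j.
 \end{array}
\]
It is a signed version of the self-dictionary models of \cite{EMOSX, BRRT}.
Algorithm \ref{Alg: sampling} samples columns in proportion to $x$.

\begin{algorithm}
 \caption{Selection by sampling}\label{Alg: sampling}
 \textbf{Input:} A $d$-by-$m$ matrix $\wt A$, positive integers $r$ and $k$, and $\lambda\ge1$.\\
 \textbf{Output:} An index set $\JC$.
 \begin{enumerate}
  \item[\textbf{1:}] Compute an optimal solution $(Z,x)$ of $\mathsf{Q}(\wt A)$.
  \item[\textbf{2:}] Set $\omega=\lceil\lambda^2(24\lambda^2r)^{1/k}\rceil$ and $\nu=\lceil\log 8m\rceil$.
  \item[\textbf{3:}] Put each index $j$ into $\JC$ independently with probability $\min(1,\nu k\omega x_j)$.
 \end{enumerate}
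\end{algorithm}

\subsection{Our Results and Their Comparison with Earlier Work}

For $\lambda>5$ and $t\ge1$, define
\begin{equation}\label{Eq: gamma}
 \gamma(\lambda,t)=\frac{\log((\lambda+3)/8)}{\log(c_\lambda\lambda^2t^{c})} .
\end{equation}
Here $c$ is an absolute constant, and $c_\lambda\ge1$ depends only on $\min(\lambda,9)$.
Both are specified in Section \ref{Subsec: main proof}.

\begin{theo}\label{Theo: main}
 Fix a rational number $\lambda>5$ and an integer $t\ge1$, and let $\gamma=\gamma(\lambda,t)$.
 Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
 no polynomial-time algorithm performs either of the following tasks for all sufficiently large $r$.
 \begin{enumerate}[{\normalfont (a)}]
  \item Given a nonnegative $(r,\lambda)$-separable matrix $A$ of rank $r$ with $d=r$,
        find $\JC$ with $|\JC|\le tr$ and $\Lambda(A,\JC)\le r^{\gamma}$.
  \item Given $\epsilon>0$ and a nonnegative matrix $\wt A=A+N$,
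        where $A$ is $(r,\lambda)$-separable and $\|N\|_1\le\epsilon$,
        find $\JC$ with $|\JC|\le tr$ and $\Err(\wt A,\JC)\le r^{\gamma}\epsilon$.
 \end{enumerate}
 Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, the same is true when $t$ is
 a polynomial-time computable function of $r$ with $t\le2^{(\log r)^{1-\kappa}}$ for a fixed $\kappa\in(0,1)$.
 These statements hold even for inputs with $m\le r^2$.
\end{theo}

For fixed $t$, the exponent (\ref{Eq: gamma}) tends to $1/2$ as $\lambda$ grows.
Thus Theorem \ref{Theo: ellipsoid} is optimal even on separable inputs.

\begin{coro}\label{Coro: half}
 For every integer $t\ge1$ and every $\kappa>0$, there is a constant $\lambda$ with the following property.
 Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds
 $tr$ columns with $\Lambda\le r^{1/2-\kappa}$ in every $(r,\lambda)$-separable matrix
 of sufficiently large rank $r$.
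\end{coro}

The exponent (\ref{Eq: gamma}) decreases to zero as $t$ grows.
The next theorem shows that it has to.

\begin{theo}\label{Theo: algorithm}
 Let $\wt A=A+N$, where $A$ is $(r,\lambda)$-separable and $\|N\|_1\le\epsilon$.
 With probability at least $2/3$, the output of Algorithm \ref{Alg: sampling} has size
 \[
  |\JC|\le5\nu k\omega r=O(k\lambda^4r^{1+1/k}\log 2m),
 \]
 and there is a matrix $H$ such that
 \[
  \|H\|_1\le12(2\lambda)^k \quad\mbox{and}\quad \|\wt A-\wt A(\JC)H\|_1\le61(2\lambda)^k\epsilon .
 \]
\end{theo}

The theorem puts no condition on $d$, on $\epsilon$, or on the singular values of $F$.
For $\epsilon=0$, it gives $\Lambda(A,\JC)\le12(2\lambda)^k$.
The two theorems match as follows.

\begin{coro}\label{Coro: law}
 Fix a rational number $\lambda\ge9$ and $\kappa\in(0,1)$.
 Let $t$ be a polynomial-time computable function of $r$ with
 $(\log r)^5\le t\le2^{(\log r)^{1-\kappa}}$, and consider inputs with $m\le r^2$ and large $r$.
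 Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$,
 the best bound on $\Lambda$ that a polynomial-time algorithm can guarantee with $tr$ columns is
 \[
  r^{\Theta(\log\lambda/\log t)},
 \]
 with absolute implied constants.
 The same holds for $\Err/\epsilon$ in the noisy problem.
\end{coro}

Let us compare these statements with earlier ones.
The bound $\sqrt r$ was known to be essentially optimal for general matrices \cite{BMV, KPUU, LSW}.
In those examples, however, no good small set of columns exists.
In Corollary \ref{Coro: half}, a set of the smallest possible size has constant $\Lambda$,
and the obstacle is computational.
The corollary also shows that the smallest Lebesgue constant of an $r$-dimensional function space
on a finite set is hard to approximate within $r^{1/2-\kappa}$.
Since $\Lambda\ge1$ for every nonzero matrix,
the exponent $1/2$ is the exact approximation threshold for choosing $tr$ points, for each fixed $t\ge3$.

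The closest hardness results that we know concern graphs.
If the columns are $(e_u-e_v)/w_{uv}$ for the edges of a weighted graph, then $\Lambda$ is the stretch of a spanner.
Minimizing the stretch of a spanning tree is NP-hard \cite{CC},
and the size of a spanner of prescribed stretch is hard to approximate \cite{DKR}.
Graphs cannot give Theorem \ref{Theo: main},
because $O(r)$ edges always suffice for stretch $O(\log r)$ \cite{ADDJS}.
The inapproximability of the maximum volume submatrix \cite{CM} concerns a different objective.

On the algorithmic side, Clarkson's covering method \cite{Cla}
attains $\Lambda\le\lambda$ in the noiseless case with $O(r^2\log r)$ columns.
Theorem \ref{Theo: algorithm} lowers the exponent $2$ to $1+1/k$,
while keeping $\Lambda$ independent of $r$.

\begin{remark}
 Several ranges remain open: $1.1<\lambda\le5$; the exponent for a fixed pair $(\lambda,t)$;
 and hardness for $t=r^{\Omega(1)}$.
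 For exactly $r$ columns, the lower bound $r^{1/2-\kappa}$ does not meet
 the upper bound $O(r)$ given by a submatrix of locally maximum volume.
 Theorem \ref{Theo: main} concerns signed weights,
 and does not restrict the recovery of $F$ in the small-noise setting of \cite{GV15, Miz}.
\end{remark}

\section{Analysis of the Signed Separable Problem}\label{Sec: analysis}

\subsection{Proof of Proposition \ref{Prop: easy}}

\begin{proof}
 On the column space of $A$, define the norm $|v|=\min\{\|h\|_1:Ah=v\}$.
 Call two columns {\it close} if $|a_i-a_j|\le0.4$ or $|a_i+a_j|\le0.4$.
 Keep $a_i$ if its distance in this norm from the convex hull of $0$ and the points $\pm a_j$,
 with $a_j$ not close to $a_i$, exceeds $0.1$.
 These tests are linear programs and do not depend on coordinates.
 For the analysis we may therefore take $F=I$, so that $\|v\|_1/1.1\le|v|\le\|v\|_1$.

 If $a_i$ is close to no $e_l$, then the hull contains the unit ball of the $1$-norm, and $a_i$ is not kept.
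 If the $l$th entry of a column has absolute value $q\ge0.85$,
 then its distance from $e_l$ or $-e_l$ is at most $|1-q|+1.1-q\le0.4$.
 Hence $e_l$ is at distance at least $0.15/1.1>0.1$ from its hull, and is kept.

 Up to sign, two kept columns are within distance $0.8$ if they are close to the same $e_l$,
 and at distance at least $2/1.1-0.8>1$ otherwise.
 So we can recognize the $r$ classes and choose one column from each.
 After reordering and changing signs, $A(\JC)=I+E$ with $\|E\|_1\le0.44$.
 Therefore $\Lambda(A,\JC)\le1.1/0.56<2$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: main}}\label{Subsec: main proof}

We build a matrix with one column for each pair of a vertex and a label.
The columns contain sparse random vectors that depend on the label.
If the selected labels are consistent, these vectors cancel, and the unit vectors are obtained cheaply.
Otherwise they leave a remainder, which must itself be expressed by the selected columns
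and leaves a larger remainder in turn.
We show that this growth continues until the remainder has spread over almost the whole range of scales from $1$ to $r$.

\subsubsection{Construction of the Matrix}

Let $\lambda>5$ and $t$ be given. Put
\[
 \theta=\frac4{\lambda-1},\quad
 \mu=\frac{\lambda+3}8,\quad
 \eta=\min\Bigl(\frac1{28},\frac{1-\theta}{14}\Bigr),\quad
 \zeta=\frac{\eta^3}{80},\quad
 p=\zeta\,8^{-\lceil1/\zeta\rceil}.
\]
Then $\theta<1<\mu$, and $\eta$ depends only on $\min(\lambda,9)$.
Let $D=c_1t^2$ and $\delta=p^3/(512t^2D)$.
Apply Proposition \ref{Prop: label cover} to a formula $\varphi$ with this $\delta$.
Since $\log|\Sigma|\le c_0\log(512c_1t^4/p^3)$,
we can choose the integer $c_1$, depending only on $\eta$, so that
\begin{equation}\label{Eq: D}
 D\ge4t\log(2|\Sigma|).
\end{equation}
Let $s$ be the least integer satisfying
\begin{equation}\label{Eq: s}
 s\ge\frac4{\eta\theta} \quad\mbox{and}\quad 2^{\eta s}\ge\frac{150s|\Sigma|}{\eta},
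\end{equation}
and let $b=2s|\Sigma|(40s/\eta^2+D)$.
We have $s=O(\lambda|\Sigma|)$ with a constant depending only on $\eta$. Hence
\begin{equation}\label{Eq: b}
 b\le\bar b:=c_2\lambda^2t^{c_3},
\end{equation}
where $c_2\ge1$ depends only on $\eta$ and $c_3$ is absolute.
The constants in (\ref{Eq: gamma}) are $c_\lambda=2c_2$ and $c=c_3+1$.

Take any integer $r\ge\max(4|U||V|,b^3)$.
Let $n$ be the largest multiple of $|U||V|$ with $2n\le r$; then $r\le4n$.
Form a set $X$ from $n/|U|$ copies of each vertex of $U$,
and a set $Y$ from $n/|V|$ copies of each vertex of $V$.
Write $\Omega=Y\times\Sigma$.
We make the following random choices, all independently.
\begin{itemize}
 \item Each $x\in X$ has $D$ {\it links}.
       To draw a link $\ell$ at $x$, choose a uniform edge $e$ at the original of $x$,
       and a uniform copy $y(\ell)\in Y$ of the other end of $e$.
       Put $x(\ell)=x$, and $j(\ell,\alpha)=(y(\ell),\pi_e(\alpha))\in\Omega$ for $\alpha\in\Sigma$.
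 \item For each $j\in\Omega$, draw $s$ uniform points of $X$ with replacement.
       Let $g_j$ be the average of the corresponding $s$ unit vectors.
\end{itemize}
The matrix $A$ has rows indexed by $X\cup Y$ and columns indexed by $(X\cup Y)\times\Sigma$, namely
\begin{equation}\label{Eq: columns}
 a_{(y,\alpha)}=e_y+g_{(y,\alpha)}
 \quad\mbox{and}\quad
 a_{(x,\alpha)}=\theta e_x+\frac1D\sum_{\ell:\,x(\ell)=x}a_{j(\ell,\alpha)} .
\end{equation}
To have exactly $r$ rows, we take the direct sum with an identity matrix of order $r-2n$.
The result is nonnegative and has $m\le r|\Sigma|\le r^2$ columns.
It has rank $r$, because its column space contains every $e_x$ and hence every $e_y$.

\begin{lemm}\label{Lemm: completeness}
 If $\varphi$ is satisfiable, then $A$ is $(r,\lambda)$-separable.
\end{lemm}
\begin{proof}
 Take a labeling that satisfies all edges, and let each copy $v\in X\cup Y$ inherit its label $f(v)$.
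 Select the columns $(v,f(v))$ and the columns of the identity block, $r$ in total.
 For a link $\ell$ at $x$, the column $j(\ell,f(x))$ is selected.
 By (\ref{Eq: columns}), $\theta e_x$ is thus a combination of selected columns with weights of $1$-norm at most $2$.
 So each $g_j$ is such a combination with weights of $1$-norm at most $2/\theta$.
 Finally, $a_{(v,\alpha)}-a_{(v,f(v))}$ is an average of differences $g_j-g_{j'}$.
 Hence every column has weights of $1$-norm at most $1+4/\theta=\lambda$.
\end{proof}

\subsubsection{Properties of the Random Choices}

Let $\JC\subseteq(X\cup Y)\times\Sigma$, and write $\JC_x=\{\alpha:(x,\alpha)\in\JC\}$.
The {\it image} of a link is
\[
 \im(\ell)=\{j(\ell,\alpha):\alpha\in\JC_{x(\ell)}\}\subseteq\Omega .
\]
We call a link {\it private} if its image is disjoint from $\JC$ and from the image of every other link.
Note that
\begin{equation}\label{Eq: images}
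 \Bigl|(\JC\cap\Omega)\cup\bigcup_\ell\im(\ell)\Bigr|\le D|\JC| .
\end{equation}

The next lemma is a form of the list-agreement soundness used for set cover \cite{Fei, Mos}.
We obtain it by random sparsification, a device also used in \cite{DKR}.

\begin{lemm}\label{Lemm: private}
 Suppose that $\varphi$ is unsatisfiable.
 With probability at least $1-2^{-nD}$, every $\JC$ with $|\JC|\le4tn$
 has fewer than $2\zeta nD$ links that are not private.
\end{lemm}
\begin{proof}
 Fix $\JC$. Consider first a fixed set $Q\subseteq\Omega$ with $|Q|\le4tDn$,
 and write $Q_y=\{\alpha:(y,\alpha)\in Q\}$.
 Let $p_x$ be the probability that the image of a link drawn at $x$ meets $Q$.
 We claim that
 \begin{equation}\label{Eq: px}
  \frac1n\sum_{x\in X}p_x\le p .
 \end{equation}
 Let $L=16t/p$, and draw a link at a uniform $x$. Its end $y$ is uniform by regularity.
 By Markov's inequality, the events $|\JC_x|>L$ and $|Q_y|>DL$ each have probability at most $p/4$.
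 Let $p'$ be the probability that neither occurs and the image meets $Q$.
 Label each original vertex independently by choosing a uniform copy of it
 and then a uniform element of $\JC_x$ or $Q_y$, using any label if that set is empty.
 The expected fraction of satisfied edges is at least $p'/(DL^2)$.
 Thus $p'\le DL^2\delta=p/2$, which proves (\ref{Eq: px}).

 Now suppose that at least $2\zeta nD$ links are not private.
 Join two links when their images intersect, and properly two-color a spanning forest of this graph.
 Let $S$ consist of the larger color class among the non-isolated links,
 together with the isolated links whose images meet $\JC$.
 Then $|S|\ge\zeta nD$, and the image of every link in $S$ meets
 \[
  Q=(\JC\cap\Omega)\cup\bigcup_{\ell\notin S}\im(\ell).
 \]
 We bound the probability of this event for a fixed subset $S$ of the $nD$ links.
 Condition on the links outside $S$.
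 This fixes $Q$, and $|Q|\le4tDn$ by (\ref{Eq: images}).
 By independence, the arithmetic-geometric mean inequality and (\ref{Eq: px}), the probability is
 \[
  \prod_{\ell\in S}p_{x(\ell)}\le\Bigl(\frac{pnD}{|S|}\Bigr)^{|S|}
  \le\Bigl(\frac p\zeta\Bigr)^{|S|}\le8^{-nD}.
 \]
 There are at most $2^{nD}$ choices of $S$. By (\ref{Eq: D}), the number of choices of $\JC$ is
 \[
  \sum_{i\le4tn}\binom{2n|\Sigma|}{i}
  \le|\Sigma|^{4tn}\Bigl(1+\frac1{|\Sigma|}\Bigr)^{2n|\Sigma|}
  \le(2|\Sigma|)^{4tn}\le2^{nD}.
 \]
 The union bound completes the proof.
\end{proof}

For $T\subseteq\Omega$, let $C(T)\subseteq X$ be the union of the supports of $g_j$ for $j\in T$.
Let $\rep(T)=s|T|-|C(T)|$ be the number of repeated draws.

\begin{lemm}\label{Lemm: expansion}
 With probability at least $7/9$, both of the following hold for all $T\subseteq\Omega$.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $|T|\le n/(51s^4|\Sigma|)$, then $\rep(T)\le2|T|$.
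  \item If $|T|\le\eta n/(6s)$, then $\rep(T)\le\eta s|T|$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 Let $|T|=\tau\ge1$. Put $w=2$ in case (a) and $w=\eta s$ in case (b).
 In both cases $q=\mathrm{e}s^2\tau/(wn)$ is less than $1/2$.
 Given the earlier draws, each of the $s\tau$ draws is a repetition with probability at most $s\tau/n$.
 So $\rep(T)\ge w\tau$ has probability at most
 \[
  \binom{s\tau}{\lceil w\tau\rceil}\Bigl(\frac{s\tau}n\Bigr)^{\lceil w\tau\rceil}\le q^{w\tau}.
 \]
 There are at most $(\mathrm{e}n|\Sigma|/\tau)^\tau$ sets of size $\tau$.
 Hence one of them fails with probability at most
 $(\mathrm{e}^2s^2|\Sigma|q^{w-1}/w)^\tau$.
 In case (a), the base is $\mathrm{e}^3s^4|\Sigma|\tau/(4n)<1/10$.
 In case (b), it is at most $\mathrm{e}^2s|\Sigma|2^{1-\eta s}/\eta<1/10$ by (\ref{Eq: s}).
 Summing over $\tau$ and the two cases gives at most $2/9$.
\end{proof}

Expansion implies that few vectors $g_j$ cannot cancel each other.
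This is the restricted isometry property of \cite{BGIKS}, and we recall its short proof.

\begin{lemm}\label{Lemm: RIP}
 Suppose that Lemma \ref{Lemm: expansion}(a) holds and $|T|\le n/(51s^4|\Sigma|)$.
 Then $\|\sum_{j\in T}z_jg_j\|_1\ge(1-4/s)\|z\|_T$ for every $z$.
\end{lemm}
\begin{proof}
 List the draws for $j\in T$ in decreasing order of $|z_j|$.
 Let $r_j$ be the number of draws for $j$ that repeat an earlier one.
 At each point of $X$, bound the sum from below by its first term minus the later ones, in absolute value.
 This gives the lower bound $\|z\|_T-(2/s)\sum_jr_j|z_j|$.
 The first $i$ numbers $r_j$ sum to at most $2i$ for every $i$.
 Summation by parts then gives $\sum_jr_j|z_j|\le2\|z\|_T$.
\end{proof}

\subsubsection{Lower Bound on the Weights}

Throughout this part, we suppose that $\varphi$ is unsatisfiable
and that the conclusions of Lemmas \ref{Lemm: private} and \ref{Lemm: expansion} hold.
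These have joint probability at least $2/3$.
We fix $\JC$ with $|\JC|\le tr\le4tn$.
Only the rows in $X$ will be used, so the identity block can be ignored.

Let $O_x$ be the union of the images of the private links at $x$.
These sets are pairwise disjoint, and $|O_x|\le D|\Sigma|$.
We call $x$ the {\it owner} of the elements of $O_x$.

The selection may be very good on a small part of $X$.
We remove that part by a closure argument, known in other settings as expansion correction \cite{AAT}.

\begin{lemm}\label{Lemm: closure}
 There are $B\subseteq X$ and $T_0\subseteq\Omega$ with $|T_0|\le n$ such that the following hold.
 \begin{enumerate}[{\normalfont (a)}]
  \item $C(T_0)\subseteq B$, and $\|g_j\|_B\le3\eta$ for every $j\notin T_0$.
  \item Every $x\notin B$ has at least $(1-\eta)D$ private links,
        lies in the support of at most $40s|\Sigma|/\eta^2$ vectors $g_j$,
        and satisfies $O_x\cap T_0=\emptyset$.
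 \end{enumerate}
\end{lemm}
\begin{proof}
 Let $B_0$ be the set of points violating one of the first two conditions in (b).
 By Lemma \ref{Lemm: private}, at most $2\zeta n/\eta=\eta^2n/40$ points violate the first.
 There are $sn|\Sigma|$ draws in total, so at most $\eta^2n/40$ points violate the second.
 Thus $|B_0|\le\eta^2n/20$.

 Start with $B=B_0$ and $T_0=\emptyset$.
 While some $j\notin T_0$ has $\|g_j\|_B>3\eta$, add $j$ to $T_0$,
 and add to $B$ the support of $g_j$ and the owner of $j$, if there is one.
 On termination, (a) and (b) hold.

 Each step adds at most $(1-3\eta)s+1\le(1-2\eta)s$ points to $B$.
 If $\tau\le\eta n/(6s)$ steps have been made, Lemma \ref{Lemm: expansion}(b) gives
 \[
  (1-\eta)s\tau\le|C(T_0)|\le|B|\le|B_0|+(1-2\eta)s\tau ,
 \]
 and so $\tau\le\eta n/(20s)$.
 Since $n\ge b^3/4\ge10s/\eta$, the numbers $\eta n/(20s)$ and $\eta n/(6s)$ differ by more than one.
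 Hence the number of steps never exceeds $\eta n/(20s)\le n$.
\end{proof}

A uniformly random labeling satisfies each edge with probability $1/|\Sigma|$.
So $|\Sigma|\ge1/\delta>4tD+1$.
By (\ref{Eq: images}), we can therefore choose $j_0\in\Omega$
outside $\JC$, outside $T_0$, and outside all images.
We shall show that the column $a_{j_0}$ has no cheap representation.

Let $h\in\Real^m$ be any vector supported on $\JC$.
Put $\bar h=h-e_{j_0}$ and $\rho=\|A\bar h\|_1$.
By (\ref{Eq: columns}), the part of $A\bar h$ in the rows $X$ is
\begin{equation}\label{Eq: relation}
 \theta u+\sum_{j\in\Omega}z_jg_j,
 \quad\mbox{where}\quad
 u_x=\sum_{\alpha}h_{(x,\alpha)},\quad
 z_j=\bar h_j+\frac1D\sum_{(\ell,\alpha):\,j(\ell,\alpha)=j}h_{(x(\ell),\alpha)} .
\end{equation}
We have $z_{j_0}=-1$ and $\|z\|_1\le1+\|h\|_1$.
If $\ell$ is a private link at $x$, then only $\ell$ contributes to the entries of $z$ on $\im(\ell)$,
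and these entries sum to $u_x/D$.
The images of private links are disjoint. Hence
\begin{equation}\label{Eq: owner}
 (1-\eta)|u_x|\le\|z\|_{O_x}\quad\mbox{for every } x\notin B .
\end{equation}

\begin{lemm}\label{Lemm: growth}
 For every $S\subseteq\Omega\setminus T_0$ with $|S|\le r/b^2$,
 there is $S^+\subseteq\Omega\setminus T_0$ with $|S^+|\le b|S|$ and
 \[
  \|z\|_S\le\mu^{-1}\|z\|_{S^+}+2\rho .
 \]
\end{lemm}
\begin{proof}
 We may assume $S\ne\emptyset$.
 From $r\le4n$ and $b\ge80s^2|\Sigma|$, we get $2|S|\le n/(51s^4|\Sigma|)$.
 Start with $T=S$. While some $j\notin T\cup T_0$ has at least five of its draws in $C(T)$, add $j$ to $T$.
 After $|S|$ additions we would have $\rep(T)\ge5|S|>2|T|$, contrary to Lemma \ref{Lemm: expansion}(a).
 So the process stops with $|T|\le2|S|$.
 Put
 \[
  R=C(T)\setminus B \quad\mbox{and}\quad
  S^+=\{j:\|g_j\|_R>0\}\cup\bigcup_{x\in R}O_x .
 \]
 By Lemma \ref{Lemm: closure}, $S^+$ is disjoint from $T_0$.
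 Since $|R|\le2s|S|$, the same lemma gives
 $|S^+|\le|R|(40s|\Sigma|/\eta^2+D|\Sigma|)\le b|S|$.

 We now restrict (\ref{Eq: relation}) to the rows in $R$, where its $1$-norm is at most $\rho$.
 By Lemmas \ref{Lemm: RIP} and \ref{Lemm: closure}(a),
 the terms with $j\in T$ together have $1$-norm at least $(1-4/s-3\eta)\|z\|_T$ there.
 For $j\notin T$, we have $\|g_j\|_R\le4/s$, and $\|g_j\|_R=0$ unless $j\in S^+$.
 By (\ref{Eq: owner}), we have $\|u\|_R\le\|z\|_{S^+}/(1-\eta)$. Therefore
 \[
  \Bigl(1-\frac4s-3\eta\Bigr)\|z\|_T\le\Bigl(\frac\theta{1-\eta}+\frac4s\Bigr)\|z\|_{S^+}+\rho .
 \]
 Since $4/s\le\eta\theta\le\eta$ and $S\subseteq T$, this implies
 $(1-4\eta)\|z\|_S\le\theta(1+3\eta)\|z\|_{S^+}+\rho$.
 It remains to note that $1-4\eta\ge1/2$ and
 \[
  \frac{1-4\eta}{\theta(1+3\eta)}\ge\frac{1-7\eta}\theta\ge\frac{1+\theta}{2\theta}=\mu . \qedhere
 \]
\end{proof}

\begin{prop}\label{Prop: soundness}
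 Let $k=\lfloor\log r/\log b\rfloor-1$, and suppose that $\varphi$ is unsatisfiable.
 With probability at least $2/3$, for every $\JC$ with $|\JC|\le tr$
 there is $j_0\notin\JC$ such that every $h$ supported on $\JC$ satisfies
 \begin{equation}\label{Eq: soundness}
  1\le\mu^{-k}(1+\|h\|_1)+\frac{2\mu}{\mu-1}\,\|Ah-a_{j_0}\|_1 .
 \end{equation}
\end{prop}
\begin{proof}
 Put $S_0=\{j_0\}$ and $S_{i+1}=S_i^+$.
 For $i<k$ we have $|S_i|\le b^i\le r/b^2$, so Lemma \ref{Lemm: growth} applies $k$ times.
 It gives
 \[
  1=\|z\|_{S_0}\le\mu^{-k}\|z\|_1+2\rho\,(1+\mu^{-1}+\mu^{-2}+\cdots),
 \]
 which implies (\ref{Eq: soundness}).
\end{proof}

\subsubsection{Completion of the Reduction}

\begin{proof}[(Proof of Theorem \ref{Theo: main})]
 The label cover instance has size $|\varphi|^{O(\log2t)}$.
 If $t$ is fixed, take $r$ to be a sufficiently large polynomial in $|\varphi|$.
 If $t\le2^{(\log r)^{1-\kappa}}$, take $\log r=\lceil(\log|\varphi|)^{2/\kappa}\rceil$.
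 In the second case $r$ is quasi-polynomial in $|\varphi|$,
 and both $b$ and the size of the instance are $r^{o(1)}$.
 In either case $r\ge\max(4|U||V|,b^3)$ for large $|\varphi|$,
 and $A$ is constructed in time polynomial in $r$.

 By (\ref{Eq: gamma}) and (\ref{Eq: b}), we have $r^\gamma=\mu^{\log r/\log(2t\bar b)}$ and
 \[
  k-\frac{\log r}{\log(2t\bar b)}\ge\frac{\log r}{\log\bar b}\cdot\frac{\log 2t}{\log(2t\bar b)}-2 .
 \]
 The first factor tends to infinity with $r$.
 The second is bounded below by a positive constant, since $\lambda$ is fixed.
 Thus
 \begin{equation}\label{Eq: gap}
  \mu^k/r^\gamma\to\infty .
 \end{equation}

 Suppose that an algorithm performs task (a).
 Run it on $A$, stopping it if it exceeds its time bound.
 Accept $\varphi$ if the output satisfies $|\JC|\le tr$ and $\Lambda(A,\JC)<\mu^k-1$.
 If $\varphi$ is satisfiable and large, we accept with probability at least $2/3$
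 by Lemma \ref{Lemm: completeness} and (\ref{Eq: gap}).
 If it is unsatisfiable, then with probability at least $2/3$ no such $\JC$ exists,
 by (\ref{Eq: soundness}) with $Ah=a_{j_0}$.
 So 3SAT is in BPP or BPQP, respectively.

 For task (b), let $\epsilon=\mu^{-k}$ and $\wt A=(A;\epsilon I)$ with an identity matrix of order $m$.
 If $\varphi$ is satisfiable, this is the $(r,\lambda)$-separable matrix $(A;0)$ plus noise of norm $\epsilon$.
 If it is unsatisfiable, then with probability at least $2/3$, inequality (\ref{Eq: soundness}) gives
 \[
  \|\wt Ah-\wt a_{j_0}\|_1=\|Ah-a_{j_0}\|_1+\epsilon(1+\|h\|_1)\ge\frac{\mu-1}{2\mu}
 \]
 for every $\JC$ with $|\JC|\le tr$ and every $h$ supported on it.
 By (\ref{Eq: gap}), $r^\gamma\epsilon\to0$.
 Hence testing whether $\Err(\wt A,\JC)<(\mu-1)/(2\mu)$ decides 3SAT in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: algorithm}}

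We regard the sample as a union of smaller independent samples,
and use each of them to correct the error left by the previous one.
The idea is related to Maurey's empirical method \cite{Pis} and to Halton's sequential Monte Carlo \cite{Hal}.
The error may grow in the $1$-norm at each stage, but it shrinks in every Euclidean norm of the kind below.

Write $A=A(\IC)W$ with $|\IC|=r$ and $\|W\|_1\le\lambda$.
Let $Z^*$ be the $m$-by-$m$ matrix that equals $W$ in the rows $\IC$ and is zero elsewhere.
Then $AZ^*=A$, and $Z^*$ is feasible for $\mathsf{Q}(\wt A)$ together with the indicator vector of $\IC$.
Its objective value is $\|N-NZ^*\|_1\le(1+\lambda)\epsilon$.
So, for the solution $(Z,x)$ found in step 1, the matrix $R=A-AZ$ satisfies
\begin{equation}\label{Eq: R}
 \|R\|_1\le\|\wt A-\wt AZ\|_1+\|N-NZ\|_1\le4\lambda\epsilon .
\end{equation}

Let $p_j=\min(1,\omega x_j)$.
Let $D_1,\ldots,D_k$ be diagonal matrices with independent entries,
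where the $j$th entry is $1/p_j$ with probability $p_j$ and is $0$ otherwise.
If $x_j=0$, then the $j$th row of $Z$ vanishes, and we omit $j$ from the sums below.
Fix a column index $i$, and define
\[
 y_0=e_i \quad\mbox{and}\quad y_l=(I-D_l)Zy_{l-1}\quad\mbox{for } l=1,\ldots,k .
\]

\begin{lemm}\label{Lemm: moments}
 We have $\Ex\|y_l\|_1\le(2\lambda)^l$.
 If a fixed matrix $C$ has columns of $2$-norm at most $\lambda$,
 then $\Ex\|Cy_l\|_2^2\le\lambda^2(\lambda^2/\omega)^l$.
\end{lemm}
\begin{proof}
 The first bound follows from $\|Z\|_1\le\lambda$ and $\Ex|1-(D_l)_{jj}|\le2$.
 We prove the second by induction on $l$, for all $C$ at once. It is clear for $l=0$.
 Let $C_0$ have the entries $z_{ji}/\sqrt{x_j}$.
 Its columns have $2$-norm at most $\lambda$,
 because $\sum_jz_{ji}^2/x_j\le\lambda\sum_j|z_{ji}|\le\lambda^2$.
 Given $y_{l-1}$, put $v=Zy_{l-1}$. By independence,
 \[
  \Ex\bigl[\|Cy_l\|_2^2\mid y_{l-1}\bigr]
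  =\sum_jv_j^2\Bigl(\frac1{p_j}-1\Bigr)\|c_j\|_2^2
  \le\frac{\lambda^2}\omega\sum_j\frac{v_j^2}{x_j}
  =\frac{\lambda^2}\omega\|C_0y_{l-1}\|_2^2 .
 \]
 The induction hypothesis for $C_0$ finishes the proof.
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: algorithm})]
 We have $Ay_{l-1}=AD_lZy_{l-1}+Ay_l+Ry_{l-1}$.
 Summing over $l$ and using $A=AZ^*$, we obtain
 \begin{equation}\label{Eq: telescope}
  a_i=Ah+AZ^*y_k+f,\quad\mbox{where}\quad
  h=\sum_{l=1}^kD_lZy_{l-1},\quad f=R\sum_{l=0}^{k-1}y_l .
 \end{equation}
 Let $M=(2\lambda)^k$, so that $\lambda\sum_{l<k}(2\lambda)^l\le M$.
 Lemma \ref{Lemm: moments} and (\ref{Eq: R}) give $\Ex\|h\|_1\le M$, $\Ex\|f\|_1\le4M\epsilon$, and
 \[
  \Ex\|Z^*y_k\|_1^2\le r\,\Ex\|Wy_k\|_2^2\le r\lambda^2(\lambda^2/\omega)^k\le1/24 .
 \]
 By Markov's inequality, with probability at least $1/2$ we have
 \begin{equation}\label{Eq: success}
  \|h\|_1\le6M,\quad\|f\|_1\le24M\epsilon\quad\mbox{and}\quad\|Z^*y_k\|_1\le1/2 .
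 \end{equation}

 Repeat the choice of $D_1,\ldots,D_k$ independently $\nu$ times.
 With probability at least $7/8$, every $i$ satisfies (\ref{Eq: success}) in some repetition.
 An index $j$ lies in the support of one of the $\nu k$ diagonal matrices
 with probability at most $\min(1,\nu k\omega x_j)$, independently of the other indices.
 We may therefore couple these matrices with step 3 so that $\JC$ contains all of their supports.
 Since $\Ex|\JC|\le\nu k\omega r$, the bound on $|\JC|$ fails with probability at most $1/5$.
 The total probability of failure is less than $1/3$.

 In the case of success, collecting (\ref{Eq: telescope}) over all $i$ gives $A=A(\JC)H_0+AB+E$,
 where $\|H_0\|_1\le6M$, $\|B\|_1\le1/2$ and $\|E\|_1\le24M\epsilon$.
 Put $H=H_0(I-B)^{-1}$.
 Then $\|H\|_1\le12M$ and $\|A-A(\JC)H\|_1\le48M\epsilon$.
 Replacing $A$ by $\wt A$ adds at most $(1+12M)\epsilon$ to the error.
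\end{proof}

\begin{proof}[(Proof of Corollary \ref{Coro: law})]
 Apply Theorem \ref{Theo: algorithm} with $k=\lceil2\log r/\log t\rceil$.
 Then $r^{1/k}\le\sqrt t$, and $k\lambda^4\log2m=O((\log r)^2)=o(\sqrt t)$.
 So $|\JC|\le tr$ for large $r$, and $61(2\lambda)^k=r^{O(\log\lambda/\log t)}$.
 Conversely, $\log((\lambda+3)/8)\ge(\log\lambda)/6$ for $\lambda\ge9$, and $t\ge c_\lambda\lambda^2$ for large $r$.
 Hence the exponent in Theorem \ref{Theo: main} is at least $\log\lambda/(6(c+1)\log t)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAT} M.~Alekhnovich, S.~Arora, and I.~Tourlakis.
Towards strong nonapproximability results in the Lov\'asz--Schrijver hierarchy. In {\it STOC}, 2005.

\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
On sparse spanners of weighted graphs. {\it Discrete Comput. Geom.}, 9, 1993.

\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
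Computing a nonnegative matrix factorization -- provably. In {\it STOC}, 2012.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems. {\it J. ACM}, 45, 1998.

\bibitem{BG} G.~Barbarino and N.~Gillis.
On the robustness of the successive projection algorithm. arXiv:2411.16195.

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal recovery. In {\it Allerton}, 2008.

\bibitem{BMV} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian.
Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

\bibitem{BRRT} V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp.
Factoring nonnegative matrices with linear programs. In {\it NIPS}, 2012.

\bibitem{CC} L.~Cai and D.~G. Corneil. Tree spanners. {\it SIAM J. Discrete Math.}, 8, 1995.

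\bibitem{CM} A.~\c{C}ivril and M.~Magdon-Ismail.
Exponential inapproximability of selecting a maximum volume sub-matrix. arXiv:1006.4349.

\bibitem{Cla} K.~L. Clarkson. Algorithms for polytope covering and approximation. In {\it WADS}, 1993.

\bibitem{DKR} M.~Dinitz, G.~Kortsarz, and R.~Raz.
Label cover instances with large girth and the hardness of approximating basic $k$-spanner.
{\it ACM Trans. Algorithms}, 12, 2016.

\bibitem{EMOSX} E.~Esser, M.~M\"oller, S.~Osher, G.~Sapiro, and J.~Xin.
A convex model for nonnegative matrix factorization and dimensionality reduction on physical space.
{\it IEEE Trans. Image Process.}, 21, 2012.

\bibitem{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. {\it J. ACM}, 45, 1998.

\bibitem{GV14} N.~Gillis and S.~A. Vavasis.
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
{\it IEEE Trans. Pattern Anal. Mach. Intell.}, 36, 2014.

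\bibitem{GV15} N.~Gillis and S.~A. Vavasis.
Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization.
{\it SIAM J. Optim.}, 25, 2015.

\bibitem{Hal} J.~H. Halton. Sequential Monte Carlo. {\it Proc. Cambridge Philos. Soc.}, 58, 1962.

\bibitem{HK} E.~Hazan and Z.~Karnin.
Volumetric spanners: an efficient exploration basis for learning. {\it J. Mach. Learn. Res.}, 17, 2016.

\bibitem{KPUU} D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich.
Sampling projections in the uniform norm. arXiv:2401.02220.

\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model. In {\it ICML}, 2020.

\bibitem{Miz} T.~Mizutani.
Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem.
arXiv:1506.08387.

\bibitem{Mos} D.~Moshkovitz.
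The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover.
{\it Theory Comput.}, 11, 2015.

\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
{\it S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. {\it SIAM J. Comput.}, 27, 1998.

\end{thebibliography}

\end{document}
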